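# Quasi-optimal truncation error bounds for the ⋆-product approximation of a matrix exponential on an interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The ⋆-method of Pozza and Zahid approximates $e^{(t+1)A}v$ on $[-1,1]$ by a Legendre sum, computed from a linear system with truncation parameter $M$. We compare its error with that of the exact Legendre series truncated at the same degree. If the numerical range of $A$ lies in the closed left half-plane, then for every $v$ and every $M\ge2$ the uniform error of the method is at most 10 times that of the series. Under the same assumption, the method is within a factor $O(M^{1/2})$ of the best uniform polynomial approximation and within a factor $24M^{1/6}$ of the best $L^2$ approximation. Both exponents are sharp. If $A$ has logarithmic norm $\mu>0$, the uniform comparison holds with constant $27e^{3\mu}$ once $M\ge100\mu^3$. These results need neither diagonalizability nor a bound on $\|A\|$. For arbitrary $A$ and $M-1\ge\max\{3\|A\|,6\}$, we also obtain an explicit bound that is asymptotically attained.

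## 1. Introduction

This paper studies the truncation error of the ⋆-method [14], which evaluates $y(t)=e^{(t+1)A}v$ for all $t\in\mathcal I=[-1,1]$. The method comes from the Legendre discretization of the ⋆-product [13]. It solves one linear system, with matrix $I-A\otimes T_M$, and returns a polynomial $u$ of degree at most $M-2$.

The main theorem of Pozza and Zahid [14, Theorem 3.5] assumes that $A$ is diagonalizable, with eigenvector matrix $Z$ and spectral radius $\rho(A)$. It also assumes that a Taylor expansion of $(I-A\otimes T_M)^{-1}$ about some centre $c$ converges. If $M\ge18\rho(A)+1$ and $c=-9\rho(A)/(M-1)$ is admissible, it bounds the error by

$$
\kappa(Z)\,K_M\,M\left(\frac{9e\rho(A)}{M-1}\right)^{M-1}\|v\|, \tag{1}
$$

where $K_M$ contains the norm of the inverse of the system matrix. Its authors observe that their estimate is pessimistic and leave sharper bounds open.

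The method is a Legendre variant of the tau method of Lanczos [10], and it is closely related to Gauss collocation and continuous Galerkin time stepping. Classical analyses of the tau method compare its error with best approximation for a fixed problem as the degree grows [6, 11]. The connection between the discretization matrix and Bessel polynomials is described in [9]. For continuous Galerkin methods, there are bounds that are robust in the operator, with constants depending on the degree; see [7]. Degree-independent maximum-norm stability was proved in [15] for the discontinuous Galerkin method applied to parabolic problems. We know of no earlier comparison with the Legendre truncation error that is uniform in both the matrix and the degree.

Let $\Pi y$ be the exact Legendre series of $y$ truncated at degree $M-2$, and let $\mu(A)$ be the largest eigenvalue of $(A+A^*)/2$. We call $A$ *dissipative* if $\mu(A)\le0$. For dissipative $A$, every $v$ and every $M\ge2$, we prove

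$$
\|y-u\|_\infty\le10\,\|y-\Pi y\|_\infty,\qquad \|y-u\|_2\le24M^{1/6}\,\|y-\Pi y\|_2 .
$$

The exponent $1/6$ is sharp. The first inequality also holds for arbitrary $A$ when $M-1\ge\max\{3\|A\|,6\}$. With $27e^{3\mu(A)}$ in place of 10, it holds when $\mu(A)>0$ and $M\ge100\mu(A)^3$. In the setting of (1), our estimates remove the Taylor hypothesis and the factor $K_MM$, and they replace $9e$ by the optimal asymptotic constant $e/2$. All results concern the truncation error in exact arithmetic.

Section 2 reformulates the method and collects known facts. Section 3 proves the two comparison theorems. Section 4 derives explicit bounds and establishes sharpness, and Section 5 concludes.

## 2. Mathematical formulation

Let $A\in\mathbb C^{N\times N}$, $v\in\mathbb C^N$, $M\ge2$ and $n:=M-1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for the uniform and $L^2$ norms on $\mathcal I$. Let $P_j$ be the Legendre polynomials with $P_j(1)=1$. Set $p_j=\sqrt{j+1/2}\,P_j$ and $\phi_M=[p_0,\dots,p_{M-1}]^T$.

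Under the ⋆-product, the Heaviside function acts as the operator $\mathcal Tf(t)=\int_{-1}^tf$. The matrix $T_M$ is $\big[\int_{\mathcal I}p_k\,\mathcal Tp_\ell\big]_{k,\ell=0}^{M-1}$ with its last row replaced by zeros. The approximation analysed in [14] is

$$
u(t)=(I\otimes\phi_M(t)^T)(I-A\otimes T_M)^{-1}(v\otimes\sqrt2e_1).
$$

We define the error matrix by $E(t)v=y(t)-u(t)$.

Let $\mathbb P$ be the space of polynomials of degree at most $n-1$. Let $\Pi$ be the $L^2$ projection onto $\mathbb P$, and let $S=\Pi\mathcal T|_{\mathbb P}$. These operators act componentwise on vector functions. Since the last row of $T_M$ vanishes, $I-A\otimes T_M$ is invertible exactly when $I-AS$ is, and then

$$
u=(I-AS)^{-1}v,
$$

with $v$ regarded as a constant function. We put $\eta:=y-\Pi y$. In the scalar case $A=z$, $v=1$, we write $y(t,z)$, $u(t,z)$ and $\eta(t,z)$.

Let $\mathbf 1$ be the constant function 1 and let $Jf(t)=f(-t)$. Since $\mathcal T^*f(t)=\int_t^1f$,

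$$
S+S^*=\mathbf 1\mathbf 1^*,\qquad S^*=JSJ,\qquad\text{where }\mathbf 1^*f=\int_{\mathcal I}f. \tag{2}
$$

Moreover, $(2j+1)\mathcal TP_j=P_{j+1}-P_{j-1}$, with $P_{-1}:=-P_0$. Hence, for any numbers $x_0,\dots,x_n$ and $x_{-1}:=x_0$,

$$
(I-z\mathcal T)\sum_{j<n}(2j+1)x_jP_j=\sum_{j<n}\big[(2j+1)x_j-z(x_{j-1}-x_{j+1})\big]P_j-z(x_nP_{n-1}+x_{n-1}P_n). \tag{3}
$$

The square brackets vanish for the Bessel polynomials in $-1/z$,

$$
q_j(z)=\sum_{k=0}^j\frac{(j+k)!}{k!\,(j-k)!}\Big(\frac{-1}{2z}\Big)^k,\qquad q_{-1}:=1,\qquad q_{j+1}=q_{j-1}-\frac{2j+1}{z}\,q_j. \tag{4}
$$

Write $q_n(z)=\prod_{k=1}^n(1-\zeta_k/z)$ and $r=q_{n-1}/q_n$. The next lemma is known (see [9]); we include the short proof.

**Lemma 2.1.** *The operator $S$ is invertible. The operator $I-zS$ is singular exactly at $z=\zeta_1,\dots,\zeta_n$, and $\operatorname{Re}\zeta_k>0$ for all $k$.*

*Proof.* If $Sf=0$, then $\mathcal Tf$ is a multiple of $P_n$ that vanishes at $-1$, so $f=0$. By (3) with $x_n=0$, a nonzero null vector $f$ of $I-zS$ exists exactly when $q_n(z)=0$. It has $x_j=x_0q_j(z)$ with $x_0\ne0$. Then (2) gives $2\operatorname{Re}(1/z)\|f\|_2^2=4|x_0|^2>0$. ∎

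Thus the method is well defined exactly when no $\zeta_k$ is an eigenvalue of $A$. We also use the known bound

$$
|\zeta_k|\ge M/2; \tag{5}
$$

see [1, Theorem 5.1] or [9, Theorem 2.1]. For $n=1$ it is immediate.

**Legendre coefficients.** We have $y(t,z)=\sum_ja_j(z)P_j(t)$, where $za_j=(2j+1)b_j$ and

$$
b_j(z)=\frac z2\int_{\mathcal I}e^{z(1+s)}P_j(s)\,ds=\frac{z^{j+1}e^z}{(2j+1)!!}\sum_{k\ge0}\frac{(z^2/2)^k}{k!\,(2j+3)(2j+5)\cdots(2j+2k+1)}. \tag{6}
$$

Comparing coefficients in $y=1+z\mathcal Ty$ gives $a_j=b_{j-1}-b_{j+1}$, with $b_{-1}:=1+b_0$. So $b_j$ obeys the recurrence (4). Induction, repeated integration by parts and the substitution $s\mapsto-s$ give, respectively,

$$
b_{n-1}q_n-b_nq_{n-1}=(-1)^n,\qquad 2b_n(z)=e^{2z}q_n(z)-(-1)^nq_n(-z),\qquad b_j(-z)=(-1)^{j+1}e^{-2z}b_j(z). \tag{7}
$$

For $\rho\ge0$, define

$$
\tau_n(\rho):=b_{n-1}(\rho)+b_n(\rho)=\sum_{j\ge n}a_j(\rho).
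$$

The Taylor coefficients in (6) are nonnegative. Therefore $|b_j(z)|\le b_j(\rho)$ and $|\eta(t,z)|\le\tau_n(\rho)$ for $|z|\le\rho$.

**Hankel functions.** For $\omega>0$, put

$$
\chi(\omega)=(-i)^{n+1}e^{i\omega}q_n(i\omega)=\omega h_n^{(1)}(\omega),\qquad\psi=\operatorname{Re}\chi,\qquad m=|\chi|^2 .
$$

Set also $\nu=\sqrt{n(n+1)}$ and $Q=1-\nu^2/\omega^2$. The following identities are standard [4, §§10.47–10.53]:

$$
\chi''+Q\chi=0,\qquad\frac{\chi'}{\chi}=i\,r(i\omega)-\frac n\omega=\frac{m'}{2m}+\frac im,\qquad\psi(\omega)=\sqrt{m(\omega)}\,\sin\int_0^\omega\frac{ds}{m(s)}, \tag{8}
$$

$$
b_n(i\omega)=i^{n+1}e^{i\omega}\psi(\omega),\qquad b_n'=b_{n-1}+(1-n/z)\,b_n, \tag{9}
$$

$$
|q_j(i\omega)|^2=\sum_{k=0}^j\binom{2k}{k}\frac{(j+k)!}{(j-k)!}\,(2\omega)^{-2k}. \tag{10}
$$

The right side of (10) increases with $j$. By Lemma 2.1 and the maximum principle,

$$
|q_j(z)/q_n(z)|\le1\qquad(\operatorname{Re}z\le0,\ -1\le j\le n). \tag{11}
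$$

**Von Neumann's inequality** [8, Section IV.11]. Let $\Omega$ be a half-plane $\{\operatorname{Re}z\le\mu\}$ with $\mu\ge\mu(A)$, or a disc $\{|z|\le\rho\}$ with $\rho\ge\|A\|$. If a rational function $f$ is bounded on $\Omega$, then $\|f(A)\|\le\sup_\Omega|f|$.

## 3. Truncation error

The aim of this section is to bound $y-u$ by a multiple of $\eta$. The results are Theorems 3.6 and 3.9. Both rest on the rational function of $z$

$$
D(t,z):=-\frac1{zq_n(z)}\sum_{j<n}(2j+1)q_j(z)P_j(t)=\sum_{j<n}\frac{q_{j+1}(z)-q_{j-1}(z)}{q_n(z)}\,P_j(t). \tag{12}
$$

By (3),

$$
(I-z\mathcal T)D=P_{n-1}+rP_n,\qquad(I-zS)D=P_{n-1}. \tag{13}
$$

### 3.1. Preliminary estimates

**Lemma 3.1.** *If the method is well defined, then*

$$
d(t):=u(t)-\Pi y(t)=D(t,A)\,b_n(A)v,\qquad\|b_n(A)v\|\le\|\eta\|_\infty. \tag{14}
$$

*Moreover, as an identity between rational functions,*

$$
D(-t,z)=(-1)^{n-1}D(t,-z)-\frac{2\,u(t,-z)}{q_n(z)}. \tag{15}
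$$

*Proof.* Apply $\Pi$ to $y=v+A\mathcal Ty$. Only the first term of $\eta$ contributes to $\Pi\mathcal T\eta$, so

$$
(I-AS)\Pi y=v-P_{n-1}\,b_n(A)v .
$$

Together with (13), this gives the formula for $d$. Telescoping $a_j=b_{j-1}-b_{j+1}$ gives $2b_n(A)v=\eta(1)-(-1)^n\eta(-1)$, which proves the inequality.

By (2), $S=\mathbf 1\mathbf 1^*-JSJ$, and by (12), $z\int_{\mathcal I}D=-2/q_n$. Hence (13) becomes $(I+zS)JD=(-1)^{n-1}P_{n-1}-2/q_n$. This is (15). ∎

The next lemma controls $\chi$ uniformly across the turning point $\omega=\nu$. Put $B:=(2\nu^4)^{1/3}$.

**Lemma 3.2.** *For every $\omega>0$:*

1. $\omega^2|\chi'/\chi|^2\le|\omega^2-\nu^2|+B$;
2. $(\log m)''\le2B/\omega^2$;
3. *if $\omega'>\omega$ and $\int_\omega^{\omega'}ds/m(s)\le\pi$, then $\omega'-\omega\le5M^{1/6}\sqrt{m(\omega)}$.*

*Proof.* By (10), $m$ is the Laplace transform of a positive measure on $[0,\infty)$. So for each $\omega$ there is a random variable $X\ge0$ such that

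$$
m(\omega+s)=m(\omega)\,\mathbb E\,e^{-sX}\qquad(\operatorname{Re}s>-\omega), \tag{16}
$$

where $m$ is continued analytically. The moments of $X$ are $\sigma_l=(-1)^lm^{(l)}/m$. Put $\beta=(2Q')^{1/3}$. This function is decreasing, and $\beta^2=2B/\omega^2$.

The differential equation in (8) gives $m''=2|\chi'|^2-2Qm$ and $m'''=-4Qm'-2Q'm$. In terms of moments,

$$
\sigma_2=2|\chi'/\chi|^2-2Q,\qquad\sigma_3=-4Q\sigma_1+\beta^3. \tag{17}
$$

(1) Let $Q_-=\max\{-Q,0\}$. The moment inequalities give $\sigma_2^{3/2}\le\sigma_3\le4Q_-\sigma_2^{1/2}+\beta^3$. Hence $\sigma_2\le4Q_-+\beta^2$. By (17), $|\chi'/\chi|^2\le|Q|+\beta^2/2$, as claimed.

(2) Let $V=(\log m)''=\sigma_2-\sigma_1^2$. By (8), $|\chi'/\chi|^2\ge\sigma_1^2/4$. So (17) gives $-4Q\le\sigma_1^2+2V$, and therefore

$$
\sigma_3\le\sigma_1^3+2\sigma_1V+\beta^3 .
$$

Inserting this in $\sigma_2^2\le\sigma_1\sigma_3$ yields $V^2\le\beta^3\sigma_1$. Consequently

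$$
V'=-\sigma_3+\sigma_1^3+3\sigma_1V\ge\sigma_1V-\beta^3\ge V^3/\beta^3-\beta^3 .
$$

If $V>\beta^2$ at one point, then $V$ increases from that point on, because $\beta$ decreases. This is impossible, since $V\to0$ as $\omega\to\infty$.

(3) Suppose first that $\omega\ge\nu$, and put $h=\omega'-\omega$. Since $(n+k)!/(n-k)!\le\nu^{2k}$, formula (10) gives $m\le Q^{-1/2}$ on $(\nu,\infty)$. The function $Q$ is increasing and $Q(\nu+s)\ge s/(\nu+s)$. Thus

$$
\pi\ge\int_\nu^{\nu+h}\sqrt Q\ge\frac{2h^{3/2}}{3\sqrt{\nu+h}} .
$$

Hence $h^3\le23(M+h)$, which forces $h\le5M^{1/3}$ because $M\ge2$. As $m$ decreases, we also have $h/m(\omega)\le\pi$. Multiplying these bounds gives $h\le4M^{1/6}\sqrt{m(\omega)}$.

Now let $s=\nu-\omega>0$. At the point $\nu$ we have $\sigma_3=4/\nu$, so (16) gives $m(\omega)\ge m(\nu)\big(1+2s^3/(3\nu)\big)$. By (8) and part 1, $1/m(\nu)\le2^{1/6}\nu^{-1/3}$. Maximizing over $s$, we obtain

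$$
\frac{s^2}{m(\omega)}\le2^{1/6}\nu^{-1/3}\,\frac{(3\nu)^{2/3}}3\le M^{1/3}.
$$

This settles the case $\omega'\le\nu$. If $\omega'>\nu$, split $[\omega,\omega']$ at $\nu$ and use $m(\omega)\ge m(\nu)$. ∎

### 3.2. The uniform error

Bounding the terms of (12) one by one gives only $|D|\le2n$ in the left half-plane. The following lemma removes the dependence on $n$. Its first step is modelled on the splitting of a diffracted wave into a geometric wave and a boundary wave [2, §§8.8–8.9].

**Lemma 3.3.** *If $\operatorname{Re}z\le0$ and $t\in\mathcal I$, then $|D(t,z)|\le17/2$.*

*Proof.* By (11) and (12), we may assume $n\ge5$. By the maximum principle, conjugation and continuity, it suffices to take $z=i\omega$ with $\omega>0$, and $t=\cos\theta$ with $0<\theta<\pi$. Put

$$
a=\omega\sin\theta,\qquad\gamma_k(x)=\frac{x^ke^{-x}}{k!},\qquad f_k(s)=\frac{(s^2-1)^k}{2^kk!},\qquad G_k=\sum_{l\ge0}z^{-l}P_k^{(l)} .
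$$

Differentiating (13) gives $D'-zD=P_{n-1}'+rP_n'$. This equation has a unique polynomial solution, so

$$
D=P_{n-1}+rP_n-G_{n-1}-rG_n. \tag{18}
$$

Evaluating (13) at $t=-1$ then shows that $G_{n-1}(-1)+rG_n(-1)=0$.

*Step 1: a splitting of $G_k$.* Define

$$
\Phi_k(\theta)=z^{k+1}\int_{e^{-i\theta}}^{-i\infty}e^{-zs}f_k(s)\,ds .
$$

We claim that

$$
\big|G_k(t)-\tfrac12P_k(t)-e^{zt}\Phi_k(\theta)\big|\le\tfrac12. \tag{19}
$$

Consider the integrand of Laplace's formula for $P_k$,

$$
F(\xi)=\Big(\cos\theta-\tfrac i2(\xi+\xi^{-1})\sin\theta\Big)^k=\sum_{|l|\le k}F_l\,\xi^l .
$$

It satisfies $F_{-l}=F_l$, and $|F|\le1$ on $|\xi|=1$. With $h=-i\xi\sin\theta$, we have $F(\xi)=k!\,h^{-k}f_k(t+h)$. Taylor's formula and Rodrigues' formula $P_k=f_k^{(k)}$ give

$$
F_l=\frac{k!}{(k+l)!}(-i\sin\theta)^lP_k^{(l)}(t)\qquad(l\ge0).
$$

Let $F_+(\xi)=\frac12F_0+\sum_{l\ge1}F_l\xi^l$. Since $\int_0^\infty\gamma_k(x)x^l\,dx=(k+l)!/k!$,

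$$
G_k(t)-\tfrac12P_k(t)=\int_0^\infty\gamma_k(x)\,F_+(x/a)\,dx .
$$

For $0\le\xi\le1$, the number $2F_+(\xi)=\sum_lF_l\xi^{|l|}$ is a Poisson average of $F$ over the unit circle. Hence $|F_+(\xi)|\le\frac12$. For $\xi>1$, we have $F_+(\xi)=F(\xi)-F_+(1/\xi)$. So $G_k(t)-\frac12P_k(t)$ differs by at most $\frac12$ from

$$
\int_a^\infty\gamma_k(x)F(x/a)\,dx=z^k\int_a^\infty e^{-x}f_k(t+x/z)\,dx=e^{zt}\Phi_k(\theta).
$$

This proves (19).

*Step 2: cancellation between the two degrees.* The function $f_k$ has a zero of order $k$ at $-1$, so integration by parts gives $e^{-z}\Phi_k(\pi)=G_k(-1)$. Therefore $\Phi:=\Phi_{n-1}+r\Phi_n$ vanishes at $\pi$. Direct differentiation gives

$$
\Phi_k'(\theta)=-\omega\,\gamma_k(a)\,e^{-i\omega\cos\theta-i(k+1)\theta}.
$$

We have $\gamma_{n-1}(a)\sin\theta=n\gamma_n(a)/\omega$, and (8) gives $r+in/\omega=-i\chi'/\chi$. Thus

$$
|\Phi'(\theta)|=\omega\,\Big|\gamma_{n-1}(a)\cos\theta-i\,\frac{\chi'}{\chi}\,\gamma_n(a)\Big| .
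$$

Integrating over $[0,\pi]$, we obtain $|\Phi|\le2+2\omega|\chi'/\chi|L$, where

$$
L=\int_0^{\pi/2}\gamma_n(\omega\sin\theta)\,d\theta=\int_0^\omega\frac{\gamma_n(x)\,dx}{\sqrt{\omega^2-x^2}} .
$$

Now (18), (19), the bound $|r|\le1$ and Lemma 3.2(1) give

$$
|D|\le4+2\sqrt{L^2|\omega^2-\nu^2|+L^2B}. \tag{20}
$$

*Step 3: two bounds for $L$.* We first show that $L^2|\omega^2-\nu^2|\le4$.

Let $\omega>\nu$. The interval $[0,\nu]$ contributes at most $(\omega^2-\nu^2)^{-1/2}\int_0^\nu\gamma_n$ to $L$. On $[\nu,\omega]$, the function $\gamma_n(x)/x$ decreases and $(\omega^2-x^2)^{-1/2}$ increases. Chebyshev's integral inequality for the measure $x\,dx$ bounds the contribution of this interval by $2(\omega^2-\nu^2)^{-1/2}\int_\nu^\omega\gamma_n$. The claim follows.

Let $\omega<\nu$, and put $p=n-\omega>-\frac12$. From $e^{1-s}\le1/s$ on $(0,1]$, we get $\gamma_n(\omega\sin\theta)\le\gamma_n(\omega)\sin^p\theta$. The Wallis integrals $W_p=\int_0^{\pi/2}\sin^p\theta\,d\theta$ satisfy $W_p^2\le W_{p-1/2}W_{p+1/2}=\pi/(2p+1)$. Also $\gamma_n\le(2\pi n)^{-1/2}$ and $\nu^2-\omega^2\le(p+\frac12)(2n+1)$. Hence $L^2(\nu^2-\omega^2)\le(2n+1)/(4n)\le1$.

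Finally, we show that $L^2B\le1$. The substitution $s=\omega^2-x^2$ gives $L=\int_0^{\omega^2}g(s)s^{-1/2}ds$, with $g=\gamma_{n-1}(x)/(2n)$. Here $\int g\le1$ and

$$
0\le g\le g_*:=\frac1{2n\sqrt{2\pi(n-1)}} .
$$

Therefore $L\le\int_0^{1/g_*}g_*s^{-1/2}ds=2\sqrt{g_*}$, and

$$
L^2B\le\frac{2^{4/3}(n+1)^{2/3}}{n^{1/3}\sqrt{2\pi(n-1)}} .
$$

The right side decreases with $n$ and is less than $0.98$ at $n=5$. So (20) gives $|D|\le4+2\sqrt5<17/2$. ∎

The identity (15) carries this estimate into the right half-plane.

**Lemma 3.4.** *Every zero of $q_n$ satisfies $\operatorname{Re}\zeta_k\ge2^{-7/6}M^{1/3}$. If $\mu>0$ and $M\ge100\mu^3$, then*

$$
|D(t,z)|\le\tfrac{17}2+17e^{3\mu}\qquad(\operatorname{Re}z\le\mu,\ t\in\mathcal I).
$$

*Proof.* Let $\zeta=\alpha+i\omega$ be a zero with $\omega>0$. The analytic continuation of $m$ is $m(w)=q_n(iw)q_n(-iw)$, so $m(\omega-i\alpha)=0$. By (16),

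$$
0=\operatorname{Re}\mathbb E\,e^{i\alpha(X-\sigma_1)}\ge1-\tfrac12\alpha^2(\log m)''(\omega).
$$

Lemma 3.2(2) gives $\omega^2\le B\alpha^2$, that is, $|\zeta|^2\le(1+B)\alpha^2$. The same inequality holds for conjugate zeros and for real zeros. Moreover,

$$
2^{1/3}M^{4/3}-B=2^{1/3}M^{2/3}\big(M^{2/3}-n^{2/3}\big)\ge\tfrac23(2M)^{1/3}>1 .
$$

Together with (5), this proves the first claim. In particular, $M\ge100\mu^3$ implies $\alpha_k:=\operatorname{Re}\zeta_k\ge2\mu$ for all $k$.

The rational function $2u(t,-z)/q_n(-z)$ is bounded on $\operatorname{Re}z\ge0$. On the imaginary axis $|q_n(-z)|=|q_n(z)|$, so (15) and Lemma 3.3 bound its modulus there by 17. The maximum principle and (15) now give

$$
|D(t,z)|\le\tfrac{17}2+17\,|q_n(-z)/q_n(z)|\qquad(\operatorname{Re}z\ge0).
$$

Let $z=x+i\omega$ with $0\le x\le\mu$. Pairing conjugate zeros,

$$
\log\left|\frac{q_n(-z)}{q_n(z)}\right|=\sum_k\operatorname{artanh}s_k,\qquad s_k=\frac{2x\alpha_k}{x^2+|i\omega-\zeta_k|^2}\le\frac45 .
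$$

Differentiating $\arg\chi$ and using (8) gives $\sum_k\alpha_k|i\omega-\zeta_k|^{-2}=1-1/m(\omega)\le1$. This bound extends to all real $\omega$ by symmetry and continuity, so $\sum_ks_k\le2x$. Since $\operatorname{artanh}s\le\frac32s$ on $[0,\frac45]$, the logarithm is at most $3x$. Lemma 3.3 covers $\operatorname{Re}z\le0$. ∎

**Lemma 3.5.** *If $\tau_n(\rho)\le1/10$, then $q_n$ has no zero in $|z|\le\rho$, and $|D(t,z)|\le9$ there for all $t\in\mathcal I$.*

*Proof.* Write $\tau=\tau_n(\rho)$. By Lemmas 2.1 and 3.3, we may assume $x=\operatorname{Re}z>0$. The first and third identities in (7), together with (11), give

$$
1/|q_n(-z)|\le|b_{n-1}(-z)|+|b_n(-z)|\le e^{-2x}\tau .
$$

The second identity in (7) then gives $|q_n(z)|\ge1/\tau-2\tau\ge9.8$. By (14) and Lemma 3.3, $|u(t,-z)|\le1+\tau+\frac{17}2\tau\le1.95$. Thus (15) yields $|D|\le8.5+3.9/9.8<9$. ∎

Let $\Lambda_n$ be the Lebesgue constant of $\Pi$. By Gronwall's classical result, $\Lambda_n\sim\sqrt{8n/\pi}$; see [17].

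**Theorem 3.6.** *Let $A\in\mathbb C^{N\times N}$, $M\ge2$ and $n=M-1$. Assume one of the following:*

- **(a)** *$\mu(A)\le0$, and set $K=10$;*
- **(b)** *$\tau_n(\|A\|)\le1/10$, and set $K=10$;*
- **(c)** *$\mu(A)>0$ and $M\ge100\mu(A)^3$, and set $K=27e^{3\mu(A)}$.*

*Then $I-A\otimes T_M$ is invertible, and for every $v\in\mathbb C^N$,*

$$
\|y-u\|_\infty\le K\,\|y-\Pi y\|_\infty\le K(1+\Lambda_n)\min_{p\in\mathbb P^N}\|y-p\|_\infty .
$$

*Proof.* By Lemmas 2.1, 3.5 and 3.4, respectively, no eigenvalue of $A$ is a zero of $q_n$. By Lemmas 3.3, 3.5 and 3.4, respectively, and von Neumann's inequality, $\|D(t,A)\|\le K-1$. Since $y-u=\eta-d$, the first inequality follows from (14). The second is Lebesgue's inequality. It applies to vector functions because $\Pi$ is an integral operator with a scalar kernel. ∎

### 3.3. The mean-square error

Throughout this subsection, $A$ is dissipative. We put

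$$
b=b_n(A)v,\qquad\tilde A=A-\tfrac14I,\qquad R(\omega)=(i\omega I-\tilde A)^{-1},
$$

and we extend $m$ as an even function. Since $d$ and $\eta$ are orthogonal, $\|y-u\|_2^2=\|\eta\|_2^2+\|d\|_2^2$. We bound $d$ from above and $\eta$ from below in terms of $b$.

**Lemma 3.7.** *We have*

$$
\|d\|_2^2\le\frac8\pi\int_{\mathbb R}\|R(\omega)b\|^2\,\frac{d\omega}{m(\omega)} .
$$

*Proof.* We first show that

$$
\|(I-AS)^{-1}Sf\|_2\le4\|f\|_2\qquad(f\in\mathbb P^N), \tag{21}
$$

using a linear weight as in [7, 16]. Let $g=(I-AS)^{-1}Sf$ and $w=\mathcal T(Ag+f)$. Then $w(-1)=0$ and $w=g+cP_n$ for some vector $c$. The coefficient of $P_n$ in $(1-t)w'$ is $-nc$. Integration by parts therefore gives

$$
\operatorname{Re}\int_{\mathcal I}(1-t)\langle w',g\rangle\,dt=\tfrac12\|w\|_2^2+n\|cP_n\|_2^2\ge\tfrac12\|g\|_2^2 .
$$

Since $w'=Ag+f$ and $A$ is dissipative, the left side is at most $2\|f\|_2\|g\|_2$. This proves (21).

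Let $\tilde d(t)=D(t,\tilde A)b$. By (13), $d=\tilde d+\frac14(I-AS)^{-1}S\tilde d$. Hence $\|d\|_2\le2\|\tilde d\|_2$.

Since $D(t,z)=O(1/z)$ at infinity, Cauchy's formula gives

$$
\tilde d(t)=\frac1{2\pi}\int_{\mathbb R}D(t,i\omega)R(\omega)b\,d\omega .
$$

Insert (15). The term containing $D(t,-z)$ integrates to zero, as one sees by closing the contour to the right. Thus

$$
\tilde d(-t)=-\frac1\pi\int_{\mathbb R}u(t,-i\omega)\,\frac{R(\omega)b}{q_n(i\omega)}\,d\omega. \tag{22}
$$

Let $u_\omega=u(\cdot,i\omega)=(I-i\omega S)^{-1}\mathbf 1$ and $Y_\omega=(S^{-1}-i\omega I)^{-1}$. By (2), $u_\omega u_\omega^*=Y_\omega+Y_\omega^*$. The eigenvalues of $S^{-1}$ have positive real part, so the principal value of $\int_{\mathbb R}Y_\omega\,d\omega$ is $\pi I$. Hence $\int_{\mathbb R}u_\omega u_\omega^*\,d\omega=2\pi I$.

It follows that $h\mapsto\int_{\mathbb R}u_{-\omega}h(\omega)\,d\omega$ has norm $\sqrt{2\pi}$ between the corresponding $L^2$ spaces. By (22),

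$$
\|\tilde d\|_2^2\le\frac2\pi\int_{\mathbb R}\|R(\omega)b\|^2\,\frac{d\omega}{m(\omega)},
$$

which proves the lemma. ∎

Let $0<\omega_1<\omega_2<\cdots$ be the positive zeros of $\psi$, and set $\omega_0=0$ and $\omega_{-k}=-\omega_k$. The next lemma uses an orthogonal family of reproducing kernels, as in Clark's construction [3].

**Lemma 3.8.** *There are vectors $x_k\in\mathbb C^N$, $k\in\mathbb Z\setminus\{0\}$, such that*

$$
(A-i\omega_kI)x_k=b,\qquad2\sum_k\|x_k\|^2\le\|\eta\|_2^2 .
$$

*Proof.* Insert $za_j=(2j+1)b_j$ and $a_j=b_{j-1}-b_{j+1}$ in Parseval's identity. The sum telescopes to

$$
(z+\bar\zeta)\int_{\mathcal I}\eta(t,z)\overline{\eta(t,\zeta)}\,dt=2\Big[b_n(z)\overline{b_{n-1}(\zeta)}+b_{n-1}(z)\overline{b_n(\zeta)}\Big]. \tag{23}
$$

By (7) and (9), $b_n(i\omega_k)=0$ and $b_n'(i\omega_k)=b_{n-1}(i\omega_k)\ne0$. Put

$$
\varepsilon_k=\frac{\eta(\cdot,i\omega_k)}{\sqrt2\,b_{n-1}(i\omega_k)} .
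$$

Then (23) gives

$$
\int_{\mathcal I}\eta(t,z)\overline{\varepsilon_k(t)}\,dt=\frac{\sqrt2\,b_n(z)}{z-i\omega_k},
$$

an identity between entire functions of $z$. Taking $z=i\omega_l$ shows that the $\varepsilon_k$ are orthonormal. Evaluating at $A$ shows that $x_k=2^{-1/2}\int_{\mathcal I}\eta\,\overline{\varepsilon_k}\,dt$ satisfies $(A-i\omega_kI)x_k=b$. Bessel's inequality completes the proof. ∎

**Theorem 3.9.** *Let $A$ be dissipative and $M\ge2$. For every $v\in\mathbb C^N$,*

$$
\|y-u\|_2\le\min\left\{\frac{M}{\sqrt{2M-1}},\ 24M^{1/6}\right\}\min_{p\in\mathbb P^N}\|y-p\|_2 .
$$

*Proof.* The minimum over $p$ equals $\|\eta\|_2$. By (11), (12), (14) and von Neumann's inequality,

$$
\|d\|_2^2\le\sum_{j<n}\frac{2(2j+1)}{(2n+1)^2}\,\|a_n(A)v\|^2\le\frac{n^2}{2n+1}\,\|\eta\|_2^2 .
$$

This gives the first constant.

For the second, let $I_k=[\omega_{k-1},\omega_k]$ and $I_{-k}=-I_k$ for $k\ge1$. These intervals cover $\mathbb R$, and (8) gives $\int_{I_k}d\omega/m=\pi$. By Lemma 3.8,

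$$
R(\omega)b=-x_k+\big(\tfrac14+i(\omega-\omega_k)\big)R(\omega)x_k .
$$

For $\omega\in I_k$, Lemma 3.2(3) and $m\ge1$ give

$$
\frac{|\frac14+i(\omega-\omega_k)|}{\sqrt{m(\omega)}}\le\tfrac14+5M^{1/6}.
$$

By Plancherel's theorem and dissipativity,

$$
\int_{\mathbb R}\|R(\omega)x_k\|^2d\omega=2\pi\int_0^\infty e^{-s/2}\|e^{sA}x_k\|^2ds\le4\pi\|x_k\|^2 .
$$

The triangle inequality in $L^2(I_k,d\omega/m)$ therefore yields

$$
\int_{I_k}\|R(\omega)b\|^2\frac{d\omega}{m(\omega)}\le\pi\big(\tfrac32+10M^{1/6}\big)^2\|x_k\|^2 .
$$

Summing over $k$ and applying Lemmas 3.7 and 3.8, we find $\|d\|_2\le(3+20M^{1/6})\|\eta\|_2$. Hence $\|y-u\|_2\le24M^{1/6}\|\eta\|_2$. ∎

## 4. Explicit bounds and sharpness

### 4.1. Choice of the truncation parameter

We first return to the setting of (1).

**Corollary 4.1.** *Either let $\rho=\|A\|$ and $\kappa=1$, or let $A$ be diagonalizable with $\rho=\rho(A)$ and $\kappa=\|Z\|\,\|Z^{-1}\|$. Suppose that $n\ge\max\{3\rho,6\}$ or $n\ge13\rho$. Then $\tau_n(\rho)\le1/10$, the method is well defined, and*

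$$
\max_{t\in\mathcal I}\|E(t)\|\le\kappa\Big(1+\frac{10\rho}{2n+1}\Big)e^{\rho+\rho^2/(4n+2)}\frac{\rho^n}{(2n-1)!!}\le2\kappa\,e^{13\rho/12}\Big(\frac{e\rho}{2n}\Big)^n. \tag{24}
$$

*For a fixed scalar $A=\rho>0$, the ratio of the first two members of (24) tends to 1 as $n\to\infty$.*

*Proof.* Formula (6) gives

$$
b_j(\rho)\le\frac{\rho^{j+1}}{(2j+1)!!}\,e^{\rho+\rho^2/(4j+6)},
$$

and Stirling's formula gives $(2n-1)!!\ge\frac43(2n/e)^n$. Hence, for $n\ge3\rho$,

$$
\tau_n(\rho)\le\tfrac78\,e^{13\rho/12}\Big(\frac{e\rho}{2n}\Big)^n .
$$

This is at most $\frac78(0.651)^n$ when $n\ge3\rho$, and at most $\frac78(0.114)^n$ when $n\ge13\rho$. Under either hypothesis it is at most $1/10$.

By (14) and Lemma 3.5, the scalar error on $|z|\le\rho$ is at most $\tau_n(\rho)+9b_n(\rho)=b_{n-1}(\rho)+10b_n(\rho)$. Diagonalization transfers this bound to $A$. When $\rho=\|A\|$, we use instead the power series (6) for $\eta$ and $b_n$, and von Neumann's inequality for $D$. This proves (24).

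For $A=\rho$, the error at $t=1$ is at least $b_{n-1}(\rho)-8b_n(\rho)$, which is asymptotic to $e^\rho\rho^n/(2n-1)!!$. ∎

Corollary 4.1 covers the whole range of [14, Theorem 3.5], including its form with a general centre $c$. The proof of that theorem uses $|c|<|1-c|$, and its hypothesis is

$$
n\ge\frac{9\rho(A)}{|c|\ln^2(|1-c|/|c|)} .
$$

The denominator is at most $\sup_{x>0}\ln^2(1+x)/x<0.65$, so the hypothesis implies $n\ge13\rho(A)$. Compared with (1), the base of the power in (24) is smaller by a factor of 18.

For dissipative matrices, convergence starts earlier.

**Corollary 4.2.** *Let $A$ be dissipative with $\|A\|\le\rho$, where $0<\rho<n$. Define $\alpha>0$ by $\cosh\alpha=n/\rho$. Then*

$$
\max_{t\in\mathcal I}\|E(t)\|\le20(1+\Lambda_n)\,\frac{e^{-n(\alpha-\tanh\alpha)}}{1-e^{-\alpha}} .
$$

*In particular, for a fixed tolerance and $\rho\to\infty$, a truncation parameter $M=\rho+O(\rho^{1/3}\log^{2/3}\rho)$ suffices.*

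*Proof.* On the ellipse $t=\cos(\theta+i\alpha)$ we have $\|e^{(t+1)A}\|\le e^{\rho\sinh\alpha}$. Where $\operatorname{Re}t\ge-1$, this follows from dissipativity and $|\operatorname{Im}t|\le\sinh\alpha$. Elsewhere it follows from

$$
|t+1|=\cosh\alpha+\cos\theta\le\cosh\alpha-1/\cosh\alpha\le\sinh\alpha .
$$

So the $j$th Chebyshev coefficient of $y$ has norm at most $2e^{\rho\sinh\alpha-j\alpha}\|v\|$. Sum over $j\ge n$ and apply Theorem 3.6(a).

For the last statement, if $n=\rho+k$ with $k=o(\rho)$, then $n(\alpha-\tanh\alpha)\sim\frac13(2k)^{3/2}\rho^{-1/2}$. ∎

### 4.2. Lower bounds

Scalar examples show that the orders of growth above cannot be reduced.

**Proposition 4.3.** *Let $N=1$ and $v=1$.*

1. *For fixed $M\ge2$ and $A=z\to0^-$,*
$$
\frac{\|y-u\|_\infty}{\min_{p\in\mathbb P}\|y-p\|_\infty}\longrightarrow\frac{4^n}{2\binom{2n}n}\ge\frac{\sqrt{\pi n}}2 .
$$
2. *For $A=i(M-\frac12)$ and $M\to\infty$,*
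$$
\liminf\|y-u\|_2^2\ge\tfrac12,\qquad\min_{p\in\mathbb P}\|y-p\|_2=O(M^{-1/6}).
$$

*Proof.* (1) By (6) and (14), both $y-u$ and $\eta$ equal $z^nP_n/(2n-1)!!+O(z^{n+1})$. We have $\|P_n\|_\infty=1$. By Chebyshev's theorem, the uniform distance from $P_n$ to $\mathbb P$ is $2^{1-2n}\binom{2n}n$. The limit follows.

(2) Let $\omega=n+\frac12$. By (9), (12), (14) and $|q_j(i\omega)|\ge1$,

$$
\|d\|_2^2=\frac{2\psi^2}{\omega^2m}\sum_{j<n}(2j+1)|q_j(i\omega)|^2\ge\frac{2n^2}{\omega^2}\,\frac{\psi^2}m .
$$

Letting $z\to\zeta=i\omega$ in (23), and using (8) and (9), gives

$$
\|\eta\|_2^2=2\psi'^2+2(1-n^2/\omega^2)\psi^2 .
$$

In terms of Bessel functions, $\chi(s)=\sqrt{\pi s/2}\,\big(J_\omega(s)+iY_\omega(s)\big)$. By [4, §10.19(iii)], there is a constant $c_0>0$ such that

$$
J_\omega(\omega)\sim c_0\,\omega^{-1/3},\qquad Y_\omega(\omega)\sim-\sqrt3\,c_0\,\omega^{-1/3},\qquad J_\omega'(\omega)=O(\omega^{-2/3}).
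$$

Thus $\psi^2/m\to\frac14$ and $\|\eta\|_2^2=O(n^{-1/3})$. Since $\|y-u\|_2\ge\|d\|_2$, the result follows. ∎

Part 1 shows that the order $M^{1/2}$ in Theorem 3.6 is sharp. Part 2 shows that the order $M^{1/6}$ in Theorem 3.9 is sharp. It also shows that the leading term $\rho$ in Corollary 4.2 cannot be lowered for tolerances below $1/2$.

The power 3 in Theorem 3.6(c) is sharp as well. The Airy asymptotics of Hankel functions show that $q_n$ has zeros with real part $O(n^{1/3})$ [5, 12]. If $A$ equals such a zero, the linear system is singular, although $M\ge c_1\mu(A)^3$ for an absolute constant $c_1>0$.

## 5. Conclusions

For dissipative matrices, the uniform error of the ⋆-method is at most ten times that of the exact Legendre series of the same degree, for every vector and every $M\ge2$. On this class, its worst-case loss against best polynomial approximation has exact order $M^{1/2}$ in the uniform norm and $M^{1/6}$ in $L^2$.

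For other matrices, a uniform comparison with a constant depending only on $\mu(A)$ holds once $M\ge100\mu(A)^3$. In the range covered by the theorem of Pozza and Zahid, the error obeys an explicit bound that is attained asymptotically.

The numerical constants have not been optimized. The mean-square theorem is proved only for dissipative matrices. Rounding errors and the Arnoldi projection used in [14] are not part of this analysis.
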